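# Infrared Fixed Points and Finite-Width Chaos in Critical Neural Network Effective Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the perturbative effective theory of a deep neural network of width $n$, one condition makes all connected correlators critical. We ask where the flow of such a critical theory ends when $n$ is finite. For bounded analytic activations whose variance recursion has a unique fixed point, there are two possibilities. Either the signal dies out, or the theory reaches an interacting fixed point. We determine all correlators of this fixed point, for arbitrary inputs, at leading order in $n^{-1/(r+1)}$. Here $r\ge3$ is odd, and every such $r$ occurs. These networks are always chaotic: at depth $L$ the squared input gradient grows as $\exp(\lambda L\,n^{-1/(r+1)})$ with an explicit $\lambda>0$, already for $L\ll n$. The criticality condition alone therefore does not prevent exploding gradients.

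---

***Introduction***— Whether a deep neural network can be trained depends strongly on how its parameters are initialized. At infinite width a randomly initialized network is a Gaussian process, and its kernel evolves deterministically from layer to layer. Signals and gradients generically change exponentially with depth, and avoiding this requires tuning the initialization to a critical point [1–3]. At finite width $n$ the network is an interacting effective field theory (EFT), in which depth plays the role of renormalization group (RG) time [3–5].

Banta, Cai, Craig and Zhang [6] found that this RG flow has a remarkably uniform structure. The linearized flow of every connected correlator, at arbitrary inputs, is a tensor power of one susceptibility $\chi$. The single condition that $\chi$ be the identity at the fixed point then makes the whole tower marginal. They verified this condition for the universality classes of ReLU and tanh. They also argued that the residual finite-width factors are of the form $e^{\pm\ell/n}$, which is harmless at depths $\ell\ll n$. The argument has since been extended to gradient statistics, order by order in $1/n$ [7].

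The fixed point in these analyses is a fixed point of the kernel only. In both classes the interactions keep growing relative to the kernel, until perturbation theory ends at $\ell\sim n$. This suggests a question: *can a network that obeys the single condition have an infrared fixed point for its entire tower of correlators, and if so, what is that theory?*

In this letter we answer the question, without expanding in $1/n$, for bounded analytic activations whose variance flows to one critical value for every input. Such fixed points exist, and they form an infinite series of universality classes, the first of which contains a shifted sine. Their correlators are small at every depth and scale as fractional powers of $n$. In every one of these classes, however, gradients explode exponentially at a rate of order $n^{-1/4}$ or larger.

Several earlier results are close to ours. Depth-independent fluctuations at criticality have been obtained by replacing Gaussian weights with orthogonal ones [8, 9]; we keep the weights Gaussian. Lesser and Chowdhury [10] cancel the leading nonlinearity of the variance recursion at a vanishing fixed point, whereas our classes involve such a cancellation at a nonzero one. Known finite-width gradient statistics at criticality are controlled by $\ell/n$ [5, 11]. Most recently, Caesar [12] computed the $O(1/n)$ growth rate along the edge of chaos, finding that finite width pushes tanh networks into the ordered phase. That expansion assumes $n(1-\chi_\parallel)\gg1$, so it excludes the points where the single condition holds. At the points we study, the rate has the opposite sign and is parametrically larger. Proofs not given in the main text are in the Supplemental Material.

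***Critical networks and their fixed points***— Consider a multilayer perceptron with inputs $\vec x\in\mathbb R^{n_0}$ and all hidden widths equal to $n$:

$$
\phi_i^{(1)}=\sum_{j}W^{(1)}_{ij}x_j+b^{(1)}_i,\qquad 
\phi_i^{(\ell+1)}=\sum_{j}W^{(\ell+1)}_{ij}\sigma\big(\phi^{(\ell)}_j\big)+b^{(\ell+1)}_i .\tag{1}
$$

The parameters are independent centered Gaussians. Biases have variance $C_b$, and weights have variance $C_W/n$ ($C_W/n_0$ in the first layer). Given the earlier layers, the fields $\phi_i^{(\ell)}$ are independent Gaussians with covariance $\mathcal G^{(\ell)}$, where $\mathcal G^{(1)}(\vec x_1,\vec x_2)=C_b+C_W\,\vec x_1\!\cdot\vec x_2/n_0$ and

$$
\mathcal G^{(\ell+1)}(\vec x_1,\vec x_2)=C_b+\frac{C_W}{n}\sum_{j=1}^n\sigma\big(\phi^{(\ell)}_j(\vec x_1)\big)\,\sigma\big(\phi^{(\ell)}_j(\vec x_2)\big).\tag{2}
$$

Thus $\mathcal G^{(\ell)}$ is a Markov chain. Its joint cumulants $\kappa$ are the connected $2k$-point correlators [5, 6]:

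$$
n^{1-k}\,V^{(\ell)}_{2k}(\vec x_1,\vec x_2;\dots;\vec x_{2k-1},\vec x_{2k})=\kappa\big(\mathcal G^{(\ell)}(\vec x_1,\vec x_2),\dots,\mathcal G^{(\ell)}(\vec x_{2k-1},\vec x_{2k})\big).\tag{3}
$$

Throughout, $\sigma$ is nonconstant, $\sigma(0)=0$, and $\sigma$ extends to a bounded holomorphic function on a strip around the real axis. Examples are tanh, erf and sin. We write $\mathbb E$ for the ensemble average and $\langle\cdot\rangle_K$ for the average over a centered Gaussian of variance $K$. The infinite-width variance map and the two susceptibilities are

$$
f(K)=C_b+C_W\langle\sigma^2\rangle_K,\qquad \chi_\parallel(K)=f'(K),\qquad \chi_\perp(K)=C_W\langle\sigma'^2\rangle_K.\tag{4}
$$

We call the network *critical* if $f$ has exactly one fixed point $\mathcal K^\star\in[0,\infty)$ and $\chi_\parallel(\mathcal K^\star)=\chi_\perp(\mathcal K^\star)=1$. The infinite-width kernel then flows to $\mathcal K^\star$ for every pair of inputs. (For $\mathcal K^\star>0$, let $n\to\infty$ in Eq. (10) below.) At this constant kernel, the single condition of Ref. [6] reads $C_W\langle\sigma'^2\rangle=1$ and $\langle\sigma\sigma''\rangle=0$. Since $\chi_\parallel-\chi_\perp=C_W\langle\sigma\sigma''\rangle$, it holds for all pairs of inputs.

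There are two cases. If $C_b=0$, then $\mathcal K^\star=0$ and $f(K)<K$ for $K>0$. At any width, $G_\ell=\mathcal G^{(\ell)}(\vec x,\vec x)$ is a bounded nonnegative supermartingale with $\sum_\ell\mathbb E[G_\ell-f(G_\ell)]<\infty$. It therefore tends to zero almost surely, and the flow ends in the trivial theory $\phi=0$.

If $C_b>0$, then $\mathcal K^\star>0$, and the analytic function $f(K)-K$ changes sign there from positive to negative. Hence

$$
f(\mathcal K^\star+\xi)=\mathcal K^\star+\xi-a\,\xi^r+O(\xi^{r+1}),\qquad a>0,\quad r\ge3\text{ odd}.\tag{5}
$$

We call such a network *multicritical of order $r$*. Unlike the half-stable points of Ref. [3], which have $r=2$, its fixed point attracts from both sides. Three more constants will matter:

$$
b=\chi_\perp'(\mathcal K^\star),\qquad c=\tfrac14C_W\langle\sigma''^2\rangle_{\mathcal K^\star},\qquad v=C_W^2\big(\langle\sigma^4\rangle_{\mathcal K^\star}-\langle\sigma^2\rangle_{\mathcal K^\star}^2\big).\tag{6}
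$$

Clearly $c,v>0$. No choice of activation can make $b$ vanish either. Indeed, differentiating Gaussian averages in $K$ gives

$$
C_W\langle\phi\,\sigma\sigma'\rangle=\mathcal K^\star,\qquad C_W\langle\phi^2\sigma'^2\rangle=\mathcal K^\star+2\mathcal K^{\star2}b,
$$

while $C_W\langle\sigma^2\rangle=\mathcal K^\star-C_b$. The Cauchy–Schwarz inequality then yields

$$
b\ \ge\ \frac{C_b}{2\mathcal K^\star(\mathcal K^\star-C_b)}\ >0.\tag{7}
$$

**Theorem 1.** *Multicritical networks of every odd order $r\ge3$ exist. Let $q\approx0.672$ be the root in $(0,1)$ of $7q^3=q^2+q+1$. Then*

$$
\sigma(\phi)=\sin(\phi-\vartheta)+\sin\vartheta,\quad \sin^2\vartheta=\frac4{7q},\quad C_W=\frac73,\quad C_b=-2\log q-\frac43\Big(\frac1q-1\Big)\tag{8}
$$

*is multicritical with $r=3$, $\mathcal K^\star=-2\log q$, $a=\frac16$ and $b=c=\frac13$.*

Numerically, $\vartheta\approx1.174$, $C_b\approx0.144$, $\mathcal K^\star\approx0.795$ and $v\approx1.85$.

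***Neuron statistics at large depth***— The diagrams of Ref. [6] already contain a warning. Take $r=3$ and an input with $\mathcal G^{(1)}=\mathcal K^\star$. At leading order in $1/n$, $V_4=v(\ell-1)$ and $V_6=O(\ell^2)$, as for ReLU. But the eight-point diagram with three $V_4$ insertions on one neuron contributes $4f'''V_4^3$ per layer, which gives $V_8\simeq-6av^3\ell^4$. So $V_8/n^3$ is as large as $(V_4/n)^2$ once $\ell\sim\sqrt n$.

To describe what lies beyond, define

$$
\varepsilon=n^{-1/(r+1)},\qquad \ell_*=\varepsilon^{1-r}=n\varepsilon^2 .
$$

Fix distinct inputs $\vec x_1,\dots,\vec x_m$ and write $\mathcal G_{\alpha\beta}=\mathcal G(\vec x_\alpha,\vec x_\beta)$. Let $X$ be a random variable with the density below, let $X_+=\max(X,0)$, and define a random $m\times m$ matrix $\Xi$:

$$
p(X)\propto\exp\Big(-\frac{2aX^{r+1}}{(r+1)v}\Big),\qquad \Xi_{\alpha\beta}=X-\frac{b}{2c}\,(1-\delta_{\alpha\beta})\,X_+ .\tag{9}
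$$

For any input $\vec x$ and direction $\vec e\neq0$, let $J^{(\ell)}$ be the variance of $\vec e\cdot\nabla\phi_i^{(\ell)}(\vec x)$ given the earlier layers. This is the squared size of the input gradient in an individual network.

**Theorem 2.** *For a multicritical network of order $r$, the following hold.*

*(i) For every $p<\infty$ there is a constant $C_p$, independent of $n$ and $\ell$, such that*

$$
\big\|\mathcal G^{(\ell)}_{\alpha\beta}-\mathcal K^\star\big\|_{L^p}\le C_p\big(\varepsilon+\ell^{-1/(r-1)}\big).\tag{10}
$$

*(ii) If $n\to\infty$ and $L/\ell_*\to\infty$, the empirical distribution over the layers $\ell\le L$ of the matrices $(\mathcal G^{(\ell)}_{\alpha\beta}-\mathcal K^\star)/\varepsilon$ converges weakly, in probability, to the law of $\Xi$.*

*(iii) For all large $n$, the law of $\mathcal G^{(\ell)}$ converges in total variation as $\ell\to\infty$. The limit is carried by positive definite matrices and does not depend on the choice of the $m$ distinct inputs. For every $k\ge2$, as $n\to\infty$,*

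$$
\lim_{\ell\to\infty}n^{1-k}\,V_{2k}^{(\ell)}(\vec x_{\alpha_1},\vec x_{\beta_1};\dots;\vec x_{\alpha_k},\vec x_{\beta_k})=\varepsilon^k\big[\kappa(\Xi_{\alpha_1\beta_1},\dots,\Xi_{\alpha_k\beta_k})+o(1)\big].\tag{11}
$$

*(iv) If $n\to\infty$ and $L/\ell_*\to\infty$, then in probability*

$$
\frac{\log J^{(L)}}{\varepsilon L}\ \longrightarrow\ \lambda=b\,\mathbb E X_+=\frac b2\Big(\frac{(r+1)v}{2a}\Big)^{\frac1{r+1}}\frac{\Gamma\big(\frac2{r+1}\big)}{\Gamma\big(\frac1{r+1}\big)}>0.\tag{12}
$$

*For large $n$, the conclusions are unchanged if $C_W$ and $C_b$ are shifted by $O(1/n)$.*

Part (i), together with the Gaussian limit at each fixed depth, shows that all higher connected correlators vanish as $n\to\infty$ uniformly in depth. Part (iii) is the infrared fixed point we asked for. In the example (8), the single-input four-point correlator starts out as $v(\ell-1)/n$ and settles at approximately $1.59\,n^{-1/2}$. Distinct inputs merge at infinite width, but they never do at the finite-width fixed point.

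Part (iv) shows the cost. In the example, $J^{(L)}=\exp[(\lambda+o(1))\,L\,n^{-1/4}]$ with $\lambda\approx0.18$ whenever $L\gg\sqrt n$. This includes the whole range $\sqrt n\ll L\ll n$. The two-point correlator $\mathbb E[(\vec e\cdot\nabla\phi_i^{(L)})^2]=\mathbb EJ^{(L)}$ is at least as large on this exponential scale. The growth occurs even for $\mathcal G^{(1)}=\mathcal K^\star$ and $\vec e\perp\vec x$, where the infinite-width $J^{(\ell)}$ is exactly constant. By taking $r$ large, the $e$-folding depth $1/(\lambda\varepsilon)$ can be made an arbitrarily small power of the width.

***Structure of the instability***— It may seem surprising that $\lambda$ is nonzero. The gain per layer is $\chi_\perp\approx1+b\xi$, where $\xi=\mathcal G-\mathcal K^\star$, and the limiting distribution of $\xi$ is symmetric. We now give the heuristic picture behind the proof.

Let $D$ be the squared distance between the preactivations of two inputs. Let $u\ge0$ measure how strongly their difference is aligned with the preactivation vector itself. To leading order, the changes per layer are

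$$
\delta\xi=-a\xi^r+\sqrt{v/n}\times\text{noise},\qquad \delta D=sD,\qquad \delta u=-su,\qquad s=b\xi+bu-cD.\tag{13}
$$

For an infinitesimal separation one sets $D=0$, and then $\delta\log J=s$. The first equation makes $\xi$ wander over a range $\varepsilon$ on the depth scale $\ell_*$. The other two relax on the much shorter scale $1/\varepsilon$.

While $\xi>0$, the alignment decays. An infinitesimal perturbation grows at the rate $b\xi$, and a finite separation saturates at $D=b\xi/c$.

While $\xi<0$, the state $u=0$ is unstable. The perturbation turns toward the preactivation vector until $u=-\xi$, and then it stops shrinking. It survives as a change of the norm, which is multiplied only by $\chi_\parallel=1+O(\xi^{r-1})$ per layer.

The network thus keeps the gains from positive $\xi$ and avoids the losses from negative $\xi$. This is the origin of $X_+$ in Eqs. (9) and (12). The same kind of rectification is known in ecology as dispersal-induced growth [13–15]. The density of $X$ is the one familiar from critical Curie–Weiss models [16].

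***Summary and outlook***— We have determined where the finite-width RG flow of a critical network ends, for bounded analytic activations with a unique variance fixed point. Either the preactivations vanish, or the EFT reaches the interacting fixed point (11) and gradients explode at the rate (12). This does not affect the perturbative results of Ref. [6] for ReLU and tanh. It does show that their good behavior at all depths $\ell\ll n$ requires more than the single criticality condition.

Our results are asymptotic in a small power of $n$, and we have not determined the widths at which they become numerically accurate. It would be interesting to extend them to the neural tangent kernel and to orthogonal weights. It would also be interesting to learn whether spatially structured architectures have similar fixed points that retain some of the geometry of the inputs.

---

## Supplemental Material

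Below, $C$ and $c_0$ are positive constants that may change from line to line. They may depend on the activation, hyperparameters, inputs, moment order and test functions, but never on $n$ or $\ell$.

### Construction of multicritical networks

In this section we prove Theorem 1. For the example (8), the equation for $q$ implies $7q^4=8q^3-1$, so $\cos2\vartheta=-1/(7q^4)$. The Gaussian averages are

$$
\langle\sigma^2\rangle_K=\tfrac12\big(1-e^{-2K}\cos2\vartheta\big)+\big(1-2e^{-K/2}\big)\sin^2\vartheta,\qquad 
\langle\sigma'^2\rangle_K=1-\langle\sigma''^2\rangle_K=\tfrac12\big(1+e^{-2K}\cos2\vartheta\big).
$$

With $K=\mathcal K^\star+\xi$ and $e^{-\mathcal K^\star/2}=q$, they give

$$
f=\mathcal K^\star+\tfrac83\big(1-e^{-\xi/2}\big)-\tfrac16\big(1-e^{-2\xi}\big),\qquad \chi_\perp=\tfrac76-\tfrac16e^{-2\xi}.\tag{A.1}
$$

Here $f'=\frac43e^{-\xi/2}-\frac13e^{-2\xi}\le1$, with equality only at $\xi=0$. So the fixed point is unique and $C_b=f(0)>0$. The values of $r,a,b,c$ follow by expansion.

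For general odd $r$, truncate the series for $z^2=4\arcsin^2(\sin\frac z2)$:

$$
P_0(z)=\sum_{k=1}^{r-1}\frac{2\,(2\sin\frac z2)^{2k}}{k^2\binom{2k}k}=:\sum_{j=1}^{r-1}\gamma_j(1-\cos jz)=z^2+O(z^{2r}).\tag{A.2}
$$

For a small parameter $\mathcal K^\star>0$, put $P(z)=\sum_j\gamma_je^{j^2\mathcal K^\star/2}(1-\cos jz)$. Let $g_0(K)=\langle P_0\rangle_K$ and $g(K)=\langle P\rangle_K$. Both extend to entire functions, and $g'(K)=g_0'(K-\mathcal K^\star)$.

The function $g_0'-1$ is a nonzero combination of $r$ real exponentials, so it has at most $r-1$ real zeros counted with multiplicity. By Eq. (A.2), all of them are at the origin. Since $r-1$ is even and $g_0'-1\to-1$ at $+\infty$, it is negative elsewhere. Set $C_W=1$ and $C_b=\mathcal K^\star-g(\mathcal K^\star)$, so that $C_b\ge c_0\mathcal K^{\star r}$. Then $C_b+g$ has the unique fixed point $\mathcal K^\star$ and satisfies Eq. (5).

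It remains to find $\sigma$ with $\langle\sigma^2\rangle_K=g(K)$ and $\langle\sigma'^2\rangle_{\mathcal K^\star}=1$. The trigonometric polynomial $P/(2\sin\frac z2)^2$ is at least $1$ when $\mathcal K^\star=0$. For small $\mathcal K^\star$ we can therefore write $P=\rho^2$, with $\rho$ odd, periodic, jointly analytic in $(\mathcal K^\star,z)$, and $\rho'(0)>0$. For $1\le i\le r$,

$$
P^{(2i)}(0)=2^ig_0^{(i)}(-\mathcal K^\star)=2\delta_{i1}+O(\mathcal K^{\star\,r-i}).
$$

Thus $P/z^2-1$ vanishes to total order $r-1$ in $(\mathcal K^\star,z^2)$. The same then holds for $\rho/z-1$ and $\rho'-1$, so $|\rho'-1|\le C(\mathcal K^\star+z^2)^{r-1}$ on $\mathbb R$.

With averages taken at $\mathcal K^\star$, Cauchy–Schwarz gives $\langle\rho'\rangle=\langle z\rho\rangle/\mathcal K^\star\le(1-C_b/\mathcal K^\star)^{1/2}$. Hence, for small $\mathcal K^\star$,

$$
\langle\rho'^2\rangle=2\langle\rho'\rangle-1+\langle(\rho'-1)^2\rangle\le1-c_0\mathcal K^{\star\,r-1}+C\mathcal K^{\star\,2r-2}<1 .
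$$

Finally, take $\sigma(z)=\rho(z)(\cos\tau z+\sin\tau z)$. Odd terms average to zero, so $\langle\sigma^2\rangle_K=g(K)$ and $\langle\sigma'^2\rangle=\langle\rho'^2\rangle+\tau^2\langle\rho^2\rangle$. A suitable $\tau$ makes the latter equal to $1$. ∎

### Exact recursion for a pair of inputs

The remaining sections prove Theorem 2. We use the exact three-variable chain for two inputs (cf. Ref. [12]), in coordinates that also cover the gradient.

Let $D=d^2=\mathcal G_{11}+\mathcal G_{22}-2\mathcal G_{12}$, and write the two preactivations of a neuron as $z\mp dw/2$. Given the earlier layers, $(z,w)$ is a centered Gaussian with

$$
\operatorname{Var}z=Q,\qquad \operatorname{Var}w=1,\qquad \operatorname{Cov}(z,w)=h .
$$

The diagonal entries are $\mathcal G_{11},\mathcal G_{22}=Q\mp hd+D/4$. Define

$$
Z=\tfrac12\big[\sigma(z+\tfrac{dw}2)+\sigma(z-\tfrac{dw}2)\big],\qquad Y=w\int_{-1/2}^{1/2}\sigma'(z+t\,d\,w)\,\mathrm dt,
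$$

and let $A=\frac{C_W}n\sum_jY_j^2$ and $B=\frac{C_W}n\sum_jZ_jY_j$, where the sums run over $n$ independent copies. Marking next-layer quantities by a tilde, Eq. (2) becomes

$$
\tilde Q=C_b+\frac{C_W}n\sum_jZ_j^2,\qquad \tilde D=AD,\qquad \tilde h=B/\sqrt A.\tag{A.3}
$$

The case $d=0$ describes the gradient, with $z=\phi_j(\vec x)$, $w=\vec e\cdot\nabla\phi_j(\vec x)/\sqrt J$ and $\tilde J=AJ$.

Cauchy–Schwarz gives $h^2\le Q-C_b$ in every layer. For $M$ large, the chain therefore stays in the compact set

$$
\Sigma=\{h^2+C_b/2\le Q\le M,\ \ 0\le d\le M\},
$$

on which $(z,w)$ is uniformly nondegenerate. For every $d$, the function $Y$ is analytic and not identically zero, since $\partial_wY(z,0)=\sigma'(z)$. Hence $A>0$ almost surely.

We use the variables

$$
\xi_\alpha=\mathcal G_{\alpha\alpha}-\mathcal K^\star,\qquad \xi=\tfrac12(\xi_1+\xi_2),\qquad R=\xi_2-\xi_1=2hd,\qquad u=2h^2,\qquad s=b\xi+bu-cD .
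$$

Note that $uD=R^2/2$. Errors are measured by

$$
e_1=|\xi_1|+|\xi_2|,\qquad e_2=e_1+D,\qquad y=e_2+u .
$$

Let $\mathbb E_\ell$ and $\operatorname{Var}_\ell$ be conditional on the current state. A *noise* is a random variable $\zeta$ with $|\mathbb E_\ell\zeta|\le C/n$ and $\mathbb E_\ell|\zeta|^p\le Cn^{-p/2}$ for each $p$, uniformly on $\Sigma$.

**Lemma 1.** *Let $\bar A=\mathbb E_\ell A$ and $\bar h=\mathbb E_\ell B/\sqrt{\bar A}$. Uniformly on $\Sigma$, we have $\bar A\ge c_0$ and*

$$
\bar A=1+s+O(y^2)=1+bu+O(e_2),\qquad \mathbb E_\ell B=h\big(1+O(e_1^2)\big).\tag{A.4}
$$

*Each of $\tilde\xi_\alpha-[f(\mathcal K^\star+\xi_\alpha)-\mathcal K^\star]$, $\tilde D-\bar AD$ and $\tilde h-\bar h$ is a noise, and $\mathbb E_\ell|\log(A/\bar A)|\le Cn^{-1/2}$. Moreover $n\operatorname{Var}_\ell\tilde R=O(D)$, and up to errors $O(\sqrt y+n^{-1/2})$,*

$$
n\operatorname{Var}_\ell\tilde\xi_1=v,\qquad n\operatorname{Var}_\ell\tilde h=v_h:=C_W^2\langle\sigma^2\sigma'^2\rangle_{\mathcal K^\star}>0 .\tag{A.5}
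$$

*Proof.* The function $\bar A$ is positive and smooth in $(Q,h,d)$, and it is even in $h$ and in $d$ separately. At $d=0$, Gaussian integration by parts gives $\bar A=\chi_\perp(Q)+u\chi_\perp'(Q)$. At $h=0$, the two preactivations have variance $\mathcal K^\star+\xi$ and covariance $\mathcal K^\star+\xi-D/2$. Expanding in the covariance gives $\bar A=\chi_\perp(\mathcal K^\star+\xi)-\frac14C_W\langle\sigma''^2\rangle D+O(D^2)$. These facts prove both formulas for $\bar A$.

Since $2dZY=\sigma(z+\frac{dw}2)^2-\sigma(z-\frac{dw}2)^2$, we have $\mathbb E_\ell B=h\int_0^1f'(\mathcal G_{11}+tR)\,\mathrm dt$. This extends to $d=0$ by continuity, and Eq. (5) completes Eq. (A.4).

The quantities $A$, $B$ and $\tilde\xi_\alpha$ are averages of $n$ independent variables with uniformly bounded moments. The summands of $A$ are nonnegative, so $A<\bar A/2$ has probability at most $e^{-c_0n}$. Off this event we Taylor expand $B/\sqrt A$ and $\log A$, and on it $\tilde h$ is bounded. This gives the noise bounds. The leading variances are Lipschitz functions of $(Q,h,d)$, and their values at $(\mathcal K^\star,0,0)$ are those in Eq. (A.5). The bound for $\tilde R$ follows from $\tilde R=2dB$.

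It remains to control $\log A$ on the exceptional event. That event is contained in the corresponding event for the sum over $j\ge2$, which has probability at most $Ce^{-c_0n}$ and is independent of $Y_1$. Since $A\ge C_WY_1^2/n$, it suffices to bound the mean of the negative part of $\log|Y|$ uniformly on $\Sigma$.

On a product of two sufficiently thin strips $0\le\operatorname{Im}z,\operatorname{Im}w\le\tau$, the function $F=Y/[C(w+i)]$ is holomorphic with $|F|\le1$, for all $d\in[0,M]$. Subharmonicity in each variable gives, at any interior point,

$$
\log|F(z_0,w_0)|\le\iint_{\mathbb R^2}\log|F|\ \mathrm d\nu_{z_0}\,\mathrm d\nu_{w_0},
$$

where $\nu$ is the harmonic measure of the strip restricted to the real axis. By compactness in $d$, there are finitely many interior points such that, for each $d$, $|F|\ge c_0$ at one of them. The densities of their harmonic measures decay only exponentially. Up to a constant, their products therefore dominate all the Gaussian densities arising from $\Sigma$. This proves the bound. ∎

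Shifting $C_W$ and $C_b$ by $O(1/n)$ multiplies $A$ and $B$ by $1+O(1/n)$ and changes $\tilde Q$ by $O(1/n)$. Lemma 1 then remains true with $f$, $\bar A$, $\bar h$ and $\mathbb E_\ell B$ evaluated at the unshifted values. The arguments below therefore also prove the last sentence of Theorem 2.

### Bounds uniform in depth

Let $\varepsilon_\ell=\max(\varepsilon,\ell^{-1/(r-1)})$. Since $\mathcal G_{12}-\mathcal K^\star=\xi-D/2$, the next lemma proves Theorem 2(i).

**Lemma 2.** *For every $p$, $\mathbb E\,y_\ell^{\,p}\le C\varepsilon_\ell^{\,p}$.*

*Proof.* We first derive three deterministic contraction estimates.

*Variance.* Let $t=\log(\mathcal G_{\alpha\alpha}/\mathcal K^\star)$ and $\bar t=\log(f(\mathcal G_{\alpha\alpha})/\mathcal K^\star)$. The function

$$
\sqrt Kf(K)=C_b\sqrt K+\frac{C_W}{\sqrt{2\pi}}\int\sigma(z)^2e^{-z^2/2K}\,\mathrm dz
$$

is increasing, so $\bar t/t\ge-\frac12$ for $t\ne0$. Uniqueness of the fixed point gives $\bar t/t<1$. By Eq. (5) and compactness,

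$$
|\bar t|\le|t|-c_0|t|^r.\tag{A.6}
$$

*Distance.* We claim that

$$
\bar AD\le D-c_0D^2+Ce_1^2.\tag{A.7}
$$

Eq. (A.4) and $uD=R^2/2$ give $\bar AD=D-cD^2+O(e_1D+e_1^2+D^3)$. This proves the claim for $D\le D_0$, with $D_0$ small.

Now let $D\ge D_0$. When $e_1=0$, the two preactivations have correlation $\varrho=1-D/2\mathcal K^\star\in[-1,1)$. In terms of the orthonormal Hermite coefficients $\sigma_j$ of $\sigma$ at variance $\mathcal K^\star$,

$$
\bar AD=2C_W\sum_j\sigma_j^2(1-\varrho^j)<2C_W(1-\varrho)\sum_jj\sigma_j^2=D .
$$

The inequality is strict because $\sigma$ is not affine. Compactness now gives Eq. (A.7) for small $e_1$, and for the remaining $e_1$ we enlarge $C$.

*Alignment.* By Eq. (A.4), $2\bar h^2=u(1+O(e_2))/(1+bu)$. Since $b>0$ by Eq. (7),

$$
2\bar h^2\le u-c_0u^2+Ce_2^2.\tag{A.8}
$$

We now treat the bounded variables $W=t,D,u$ in this order. In each case $\tilde W=\bar W+\text{noise}$, with

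$$
|\bar W|\le|W|-c_0|W|^{k+1}+Ce^2,\qquad (k,e)=(r-1,0),\ (1,e_1),\ (1,e_2)\ \text{respectively}.
$$

Let $p$ be even. Distinguishing whether $e$ is smaller or larger than a small multiple of $|W|$ gives $\bar W^p\le W^p-c_0|W|^{p+k}+Ce^{p+k}$. The noise adds at most $C(\bar W^{p-2}/n+n^{-p/2})$ to the conditional $p$th moment. Since $1/n\le\varepsilon^{k+2}$, Young's inequality yields

$$
\mathbb E_\ell\tilde W^p\le W^p-c_0|W|^{p+k}+C\big(e^{p+k}+\varepsilon^{p+k}\big).
$$

The moments of $e$ have been bounded at the earlier stages. By Jensen's inequality, $M_\ell=\mathbb EW_\ell^p$ obeys

$$
M_{\ell+1}\le M_\ell-c_0M_\ell^{1+k/p}+C\varepsilon_\ell^{p+k}.\tag{A.9}
$$

We show by induction that $M_\ell\le\Lambda\varepsilon_\ell^p$ for a large constant $\Lambda$. For $\ell\le4p$ this follows from boundedness. For $\ell\ge4p$ we use $\varepsilon_{\ell+1}^p\ge(1-p/\ell)\varepsilon_\ell^p$ and $\varepsilon_\ell^k\ge1/\ell$. If $M_\ell\le\frac12\Lambda\varepsilon_\ell^p$, Eq. (A.9) gives $M_{\ell+1}\le\frac34\Lambda\varepsilon_\ell^p$. Otherwise it gives $M_{\ell+1}\le\Lambda\varepsilon_\ell^p(1-p\varepsilon_\ell^k)$. Both bounds are at most $\Lambda\varepsilon_{\ell+1}^p$. ∎

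### Averaging over layers

We next prove parts (ii) and (iv), using the occupation-measure approach to averaging [17]. Let $L/\ell_*\to\infty$. Write $\operatorname{Av}$ for the average over the $N$ layers $\ell_*\le\ell<L$, and $\|\cdot\|_p$ for the supremum over $\ell\ge\ell_*$ of the $L^p$ norm. Lemma 2 gives $\|y\|_p=O(\varepsilon)$. Because $r\ge3$, we also have $1/n\le\varepsilon^4$ and $1/\ell_*\le\varepsilon^2$.

For a function $F$ of the state, let $\mathcal LF=\mathbb E_\ell\tilde F-F$. The sum of $\mathcal LF$ over layers is a boundary term minus a martingale, so

$$
\mathbb E\,|\operatorname{Av}\mathcal LF|\le\frac{2\|F\|_1}N+\frac{\|\tilde F-\mathbb E_\ell\tilde F\|_2}{\sqrt N}.\tag{A.10}
$$

Let $\mu_n$ be the empirical measure, over these layers, of

$$
(X,\hat R,U,T)=(\xi,R,u,D)/\varepsilon ,
$$

and put $S=s/\varepsilon=bX+bU-cT$. All moments of $\mu_n$ are bounded in expectation. Every subsequence therefore has a further subsequence along which $\mu_n$ converges in distribution to a possibly random measure $\mu$, jointly with the integrals of continuous functions of polynomial growth. We identify $\mu$ in five steps. Only countably many test functions are needed, so the conclusions hold simultaneously almost surely.

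*Step 1: the two variances synchronize.* Take $F=R^2$. Lemma 1 and Eq. (5) give

$$
\mathcal LF=-2aR(\xi_2^r-\xi_1^r)+O(y^{r+2}+y/n+n^{-2}).
$$

Here $\|F\|_1=O(\varepsilon^2)$ and $\|\tilde F-\mathbb E_\ell\tilde F\|_2=O(\varepsilon/\sqrt n)$, so the right side of Eq. (A.10) is $o(1/n)=o(\varepsilon^{r+1})$. For odd $r$, $R(\xi_2^r-\xi_1^r)\ge c_0R^{r+1}$. Therefore

$$
\hat R=0\quad\text{and}\quad UT=\hat R^2/2=0\qquad\mu\text{-a.e.}\tag{A.11}
$$

*Step 2: the law of the variance.* Take $F=\psi(\xi_1/\varepsilon)$ with $\psi\in C_c^\infty$. Taylor's formula and Lemma 1 give

$$
\ell_*\mathcal LF=\tfrac v2\psi''-a(\xi_1/\varepsilon)^r\psi'+o(1)\quad\text{in }L^1 .
$$

Since $\|\tilde F-\mathbb E_\ell\tilde F\|_2=O(\ell_*^{-1/2})$, the right side of Eq. (A.10) is $o(1/\ell_*)$. Together with Step 1, this shows that the $X$-marginal $p$ of $\mu$ solves $\frac v2p'+aX^rp=\text{const}$ in the sense of distributions.

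With $H=2aX^{r+1}/[(r+1)v]$, the solutions are $e^{-H}\big(C_1+C_2\int_0^Xe^H\big)$. Nonnegativity forces $C_2=0$. So $X$ has the density in Eq. (9).

*Step 3: the fast variables are at equilibrium.* Take $F=s^2$. Up to errors $O(y^3+1/n)$, Lemma 1 gives $\mathcal L\xi=0$, $\mathcal Lu=-su$ and $\mathcal LD=sD$. Thus

$$
\mathcal LF=-2s^2(bu+cD)+O(y^4+1/n).
$$

As in Step 1, the right side of Eq. (A.10) is $o(1/n)$. Dividing by $\varepsilon^3$ gives $\int S^2(bU+cT)\,\mathrm d\mu=0$. Since $b,c>0$,

$$
S=0\quad\text{or}\quad U=T=0\qquad\mu\text{-a.e.}\tag{A.12}
$$

*Step 4: alignment occurs whenever $X<0$.* Fix $\gamma>0$ and set

$$
\eta=\frac{2v_h}{\gamma n\varepsilon},\qquad \Psi(h)=\log(h^2+\eta),\qquad \omega=\frac{h^2}{h^2+\eta}\in[0,1].
$$

Then $|\Psi|\le C\log n$, $|\Psi^{(j)}|\le C\eta^{-j/2}$ for $j=1,2,3$, and $\eta\Psi''=2(1-\omega)(1-2\omega)$.

By Lemma 2, the probability that $y$ exceeds a small constant is smaller than any power of $1/n$, so we may disregard that event. Eq. (A.4) gives $\bar h^2=h^2(1-s+O(y^2))$, and hence

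$$
\Psi(\bar h)-\Psi(h)=-s\omega+O(y^2),\qquad \eta\Psi''(\bar h)=\eta\Psi''(h)+O(y).
$$

Now expand $\Psi(\tilde h)$ about $\bar h$. The first-order term has conditional mean $O(\eta^{-1/2}/n)=o(\varepsilon)$. The third-order remainder is $O((n\eta)^{-3/2})=O(\varepsilon^{3/2})$. Evaluating the second-order term with Eq. (A.5), we find

$$
\varepsilon^{-1}\mathcal L\Psi=I+o(1)\ \text{ in }L^1,\qquad I=-S\omega+\tfrac\gamma2(1-\omega)(1-2\omega).\tag{A.13}
$$

The same bounds give $\|\tilde\Psi-\Psi\|_2=O(\sqrt\varepsilon)$.

Take $F=\theta(X)\Psi(h)$, where $\theta\ge0$ is smooth with compact support in $\{bX<-\gamma\}$. As in Step 2, $\|\mathcal L\theta\|_1=O(\varepsilon^2)$ and $\|\tilde\theta-\theta\|_2=O(\varepsilon)$. Consequently

$$
\|\mathcal LF-\theta\,\mathcal L\Psi\|_1=O(\varepsilon^2\log n+\varepsilon^{3/2})=o(\varepsilon).
$$

The right side of Eq. (A.10) is $O\big(N^{-1}\log n+\sqrt{\varepsilon/N}\big)=o(\varepsilon)$. Adjoin $\omega$ to the coordinates of $\mu_n$ and pass to a further subsequence. We obtain $\int\theta I\,\mathrm d\mu=0$. Also $U(1-\omega)=0$ $\mu$-a.e., because before the limit it equals $2\eta\omega/\varepsilon=O(1/\ell_*)$.

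Where $U>0$, we have $\omega=1$ and, by Eq. (A.12), $S=0$. So $I=0$ there. Where $U=0$ and $\theta>0$, we have $S\le bX\le-\gamma$, so

$$
I\ge\tfrac\gamma2(1-\omega+2\omega^2)\ge\gamma/4 .
$$

Hence $\int\theta\,\mathbf 1_{\{U=0\}}\,\mathrm d\mu=0$. Varying $\gamma$ and $\theta$ shows that $U>0$ $\mu$-a.e. on $\{X<0\}$.

We can now list the possibilities. On $\{X<0\}$, Eqs. (A.11) and (A.12) give $T=S=0$. On $\{X\ge0\}$, $U>0$ would force both $S=0$ and $S=b(X+U)>0$, so $U=0$. There, either $T=0$ and $S=bX$, or $S=0$ and $T=bX/c$. In all cases,

$$
T\in\{0,\ bX_+/c\},\qquad S=bX_+\mathbf 1_{\{T=0\}}\qquad\mu\text{-a.e.}\tag{A.14}
$$

*Step 5: the total growth.* By Lemmas 1 and 2, $\log A_\ell=s_\ell+O(\varepsilon_\ell^2)$ in $L^1$. The layers $\ell<\ell_*$ contribute $O\big(\sum_{\ell<\ell_*}\varepsilon_\ell\big)=O(\varepsilon\ell_*)$ to the sum of these terms. Therefore

$$
\frac1{\varepsilon L}\sum_{\ell<L}\log A_\ell=\int S\,\mathrm d\mu_n+o(1)\quad\text{in }L^1.\tag{A.15}
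$$

For the gradient, $T\equiv0$ and the sum equals $\log(J^{(L)}/J^{(1)})$. By Eq. (A.14) and Step 2, every subsequential limit is the constant $b\,\mathbb EX_+$. This proves part (iv).

For two distinct inputs, the sum equals $\log(D^{(L)}/D^{(1)})$, which is bounded above by a constant. Hence $\int S\,\mathrm d\mu\le0$. By Eq. (A.14), this is possible only if $T=bX_+/c$ $\mu$-a.e.

So for every pair of inputs, $\operatorname{Av}|\hat R|$ and $\operatorname{Av}|T-bX_+/c|$ tend to zero in probability. Combining this with Step 2 and $\mathcal G_{12}-\mathcal K^\star=\xi-D/2$ proves part (ii). ∎

### The infinite-depth limit

Finally we prove part (iii). We use two published results.

- If $\sigma$ is continuous and not a polynomial, the functions $\sigma(\vec w\cdot\vec x+w_0)$ span a dense subspace of the continuous functions on any compact set [18].
- Doob's theorem: if a Markov chain on a Polish space has an invariant probability measure and mutually equivalent transition laws, then its law converges to that measure in total variation from every starting point [19].

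Fix $n\ge m$. The chain $\mathcal G^{(\ell)}$ is Feller on a compact set of positive semidefinite matrices. Let $\mathcal P$ be the subset of positive definite ones.

By the first result, the vectors $(\sigma(\vec w\cdot\vec x_\alpha+w_0))_{\alpha\le m}$ span $\mathbb R^m$. The determinant formed from the first $m$ neurons is thus a nonzero analytic function of their parameters. These parameters have a density, since $C_b>0$. Hence $\mathcal G^{(2)}\in\mathcal P$ almost surely.

Similarly, $\det[\sigma(z_{j\alpha})]_{j,\alpha\le m}$ is a nonzero analytic function of the $z_{j\alpha}$, so the chain never leaves $\mathcal P$. The transition laws from any two points of $\mathcal P$ are equivalent, because they are images of nondegenerate Gaussian measures under the same map.

Let $\pi_n$ be a limit point, as $L\to\infty$, of the averaged laws $L^{-1}\sum_{\ell\le L}\operatorname{Law}(\mathcal G^{(\ell)})$. It is invariant by the Feller property. Choose $L(n)\ge n$ such that the averaged law is within Wasserstein distance $\varepsilon^2$ of $\pi_n$. Part (ii) then shows that under $\pi_n$, the matrix $(\mathcal G_{\alpha\beta}-\mathcal K^\star)/\varepsilon$ converges in law to $\Xi$.

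For $1<X<2$ and large $n$, the matrix $\mathcal K^\star+\varepsilon\Xi_{\alpha\beta}$ is a positive multiple of the all-ones matrix plus $\varepsilon bX/2c$ times the identity. Every matrix within $\varepsilon b/4c$ of it in operator norm is positive definite. So $\pi_n(\mathcal P)>0$ for all large $n$.

Since the chain never leaves $\mathcal P$, the normalized restriction of $\pi_n$ to $\mathcal P$ is invariant. By Doob's theorem, the law of $\mathcal G^{(\ell)}$ converges to it in total variation, for any $m$ distinct inputs. The averaged laws have the same limit, so this limit is $\pi_n$ itself.

By part (i), all moments of $(\mathcal G_{\alpha\beta}-\mathcal K^\star)/\varepsilon$ under $\pi_n$ are bounded uniformly in $n$. The joint cumulants therefore converge to those of $\Xi$, and Eq. (3) gives Eq. (11). ∎
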